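# Rent-to-Buy in Probabilistic Environments at the Optimal Rate and in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sequential rent-to-buy problem, a resource is needed repeatedly, for lengths of time drawn independently from an unknown distribution. In each round we choose how long to rent it, at unit cost per unit time, before buying it at cost $c$. For distributions of bounded support, Krishnan, Long, and Vitter gave an algorithm that uses $O(\sqrt t)$ time and space in round $t$ and whose expected cost is within $O(\sqrt{\log t/t})$ of optimal.

We give a randomized algorithm whose expected cost is within $O(c/\sqrt t)$ of optimal for every distribution, bounded or not. It uses $O(\log^3 t)$ bits of space and $O(1)$ worst-case time per round on a word RAM. Both the rate and the space are optimal in the worst case over distributions: no algorithm converges faster, and every algorithm with this rate needs $\Omega(\log^3 t)$ bits. More generally, for rational $\alpha\in[2,3]$, the best worst-case rate attainable with $O(\log^\alpha t)$ bits is of order $c\sqrt{\log^{3-\alpha}t/t}$.

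## 1 Introduction

A resource is needed for an unknown length of time. We may rent it at unit cost per unit time, and at any moment we may stop renting and buy it at cost $c$. A strategy is thus a *cutoff*, the time at which we buy if the resource is still needed. Systems face long sequences of such decisions. For example, in each idle period of a disk, keeping the disk spinning is a rental, and spinning it down and later up again is a purchase.

Krishnan, Long, and Vitter [KLV] studied the case in which the resource use times in successive *rounds* are independent draws from a fixed, unknown distribution. Since the learner runs inside an operating system, they asked for small time and space as well as good cutoffs. Their main theorem concerns distributions on a known interval $[0,M]$. It gives a deterministic algorithm that keeps about $c\sqrt t$ candidate cutoffs in round $t$ and uses the one with the best record.

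In this paper we improve the space, the update time, and the convergence rate of that theorem, and we remove the bound $M$. In the table, $x_t$ is the $t$th resource use time.

| | [KLV, Theorem 1] | Theorem 1 below |
|---|---|---|
| Distributions | on $[0,M]$ | on $[0,\infty)$ |
| Excess cost | $O(\sqrt{\log t/t})$, constant depends on $c,M$ | $O(c/\sqrt t)$ |
| Space in words | $O(c\sqrt t)$ | $O(\log^2 t)$ |
| Update time | $O(\min\{x_t,c\}\sqrt t+\log(ct))$ | $O(1)$ |
| Randomized | no | yes |

We also prove matching lower bounds on the rate and the space. They show that the optimal rate takes $\Theta(\log^3t)$ bits, and that the rate obtained in [KLV] takes $\Theta(\log^2t)$ bits.

Our algorithm sweeps through the candidates without storing them. A sweep that estimates every candidate accurately would lose a logarithmic factor. We therefore use a faster sweep, which may misjudge a constant fraction of the candidates. Random sampling locates the regions where many candidates look good, and these regions are searched recursively. Elsewhere so few candidates look good that we can afford to check them carefully.

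### 1.1 Related Work

The competitive analysis of a single decision is due to Karlin et al. [KMM]. With unlimited memory and bounded support, the rate $O((c+M)/\sqrt t)$ follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Diakonikolas et al. [DKT] and Besbes, Ma, and Mouchtaki [BMM] study learning a cutoff from samples, and the idea of capping the cutoff to reduce the dependence on $M$ comes from that line of work. Recent papers treat repeated stopping problems [HKS] and inaccurate predicted distributions [CuD]. These works concern cost and sample size rather than memory. We know of no earlier rent-to-buy algorithm that attains the rate of [KLV] in polylogarithmic space.

The closest work in technique is that of Lebeda and Tětek [LeT]. They test whether a stream comes from a *known* distribution or is $\epsilon$-far from it in Kolmogorov distance, using $O(1/\epsilon^2)$ samples and $O(\log^4(1/\epsilon))$ words. We use their observation that short dyadic intervals need proportionally few samples and can therefore be measured one after another. Our task is to locate the maximum of an unknown function, and we do so in $O(\log^2(1/\epsilon))$ words. For streams in worst-case order, the related problem of finding an $\epsilon$-optimal classification threshold needs $\Omega(1/\epsilon)$ bits [TaV].

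Our sweep assembles prefix sums in the manner of the binary counting mechanism [CSS, DNP]. Sampling to set a threshold that few items exceed is familiar from selection algorithms [FlR]. Our lower bound follows [Sha, ACT] in averaging a divergence over a hidden perturbation. The perturbation is a version of Petermichl's dyadic shift [Pet]. The idea of gaining a logarithm by charging memory to many time scales is due to Braverman, Garg, and Woodruff [BGW].

Section 2 states our results. Section 3 presents algorithm Search, and Section 4 analyzes it. Section 5 builds the rent-to-buy algorithms from it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Definitions and Main Analytical Results

We write $\log$ for $\log_2$. The cost of cutoff $b\ge0$ on resource use time $x\ge 0$ is

$$\mathrm{cost}_c(x,b)=\begin{cases}x&\text{if }x\le b,\\ b+c&\text{otherwise.}\end{cases}$$

For $X$ drawn from a distribution $D$, put

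$$S(u)=\Pr(X>u),\qquad C(b)=\mathbf E\,\mathrm{cost}_c(X,b)=\int_0^bS(u)\,du+cS(b),$$

and let $\mathrm{gap}(b)=C(b)-\inf_aC(a)$. In round $t$ an algorithm outputs a cutoff $b_t$ and then sees an independent draw $x_t$ from $D$. Its *excess cost* in that round is

$$\mathbf E\,\mathrm{cost}_c(x_t,b_t)-\inf_aC(a)=\mathbf E\,\mathrm{gap}(b_t).$$

Our algorithms run on a word RAM with multiplication, random words, and words of $\Theta(\log t)$ bits. They read only a capped, $O(\log t)$-bit rounding of $x_t/c$, and they output cutoffs in units of $c$.

**Theorem 1** *There is an absolute constant $\kappa$ such that for any $c>0$ there is a randomized rent-to-buy algorithm $R$ that, in every round $t\ge2$,*

- *uses $O(\log^2t)$ words, that is, $O(\log^3t)$ bits of space,*
- *outputs its cutoff and updates its data structures in $O(1)$ worst-case time, and*
- *has excess cost at most $\kappa c/\sqrt t$ for every distribution $D$ on $[0,\infty)$.*

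Algorithm $R$ is the case $\alpha=3$ of a family that trades space for accuracy.

**Theorem 2** *For any $c>0$ and rational $\alpha\in[2,3]$, there is a randomized algorithm $R_\alpha$ that, in every round $t\ge 2$, uses $O(\log^\alpha t)$ bits and $O(1)$ worst-case time, and has excess cost $O\big(c\sqrt{\log^{3-\alpha}t/t}\big)$ uniformly over all distributions on $[0,\infty)$.*

For the lower bound, we say that an algorithm *uses $s$ bits* if the state it carries from one round to the next takes at most $2^s$ values. Its updates and outputs may depend arbitrarily on the round number and on a random string, neither of which is charged to its space.

**Theorem 3** *There are absolute constants $\kappa'>0$ and $t_0$ with the following property. Let $t\ge t_0$ and $s\ge1$. For any algorithm that uses $s$ bits up to round $t+1$, there is a distribution on $[0,3c]$ for which its excess cost in round $t+1$ is at least*

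$$\frac{\kappa'c}{\sqrt t}\,\max\left\{1,\sqrt{\frac{\log^3t}{s}}\right\}.$$

The distribution in Theorem 3 may depend on $t$. By rescaling time, we assume from now on that $c=1$.

## 3 The Main Idea: Algorithm Search

We first solve a maximization problem, to which Section 5 reduces rent-to-buy. An *example* is a pair $(Y,\xi)$ with $Y\in[0,1)$ and $\xi\in\{-1,0,1\}$. Examples are independent and identically distributed, and

$$\Pr(\xi=1,\ Y\in I)\le|I|\quad\text{for every interval }I.\tag{1}$$

We wish to maximize $f(z)=\mathbf E[\xi\,\mathbf 1(Y<z)]$. This function can fall abruptly, but by (1) it rises slowly:

$$f(z')\le f(z)+z'-z\quad\text{for }z\le z'.\tag{2}$$

Fix a power of two $\delta\le1/2$. Fix a power of four $L\ge\max\{L_0,\log(1/\delta)\}$, where $L_0$ is a sufficiently large absolute constant. Put

$$w=\sqrt L,\qquad k=5\log L\le w,\qquad \delta_r=2^{-r}\delta\quad(r=0,1,\dots).$$

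The *nodes* are the half-open dyadic subintervals of $[0,1)$ of length at least $2\delta$. They form a binary tree. A node $I$ has left endpoint $a_I$ and height $h(I)=\log(|I|/2\delta)<L$. Its *value* $V(I)$ is the largest $f(a_J)$ over leaves $J\subseteq I$. The *successors* of a nonleaf node $I$ are its descendants $\min\{w,h(I)\}$ levels below it.

An *answer* for $I$ is a pair $(z,v)$, where $z$ is the left endpoint of a leaf in $I$, and the *score* $v$ is an estimate of $f(z)-f(a_I)$. Every procedure call below uses its own fresh examples and random bits.

### 3.1 Scanning

Let $n\ge\delta^{-2}$ be a power of two. Procedure $\mathrm{Scan}(I,n)$ reads $n|I|$ examples and assigns them to the leaves of $I$ in equal consecutive groups, from left to right. Thus each node $Q\subseteq I$ *owns* $n|Q|$ consecutive examples. Let $\hat\Delta(Q)$ be the average of $\xi\,\mathbf 1(Y\in Q)$ over these examples, and let $\Delta(Q)$ be its expectation.

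For a node $J\subseteq I$, the interval $[a_I,a_J)$ is the disjoint union of the left siblings $Q_1,Q_2,\dots$ met on the path from $I$ down to $J$. The *report* for $J$ is

$$F(J)=\begin{cases}-\infty&\text{if }\hat\Delta(Q_i)<-2|Q_i|\text{ for some }i,\\ \sum_i\hat\Delta(Q_i)&\text{otherwise.}\end{cases}$$

The scan traverses the tree depth first, so $F(J)$ is known on arrival at $J$. The caller may suspend the scan while other procedures run. It may also tell the scan not to descend below a node, in which case the scan still reads the examples that the node owns.

Procedure $\mathrm{Full}(I,r)$ runs $\mathrm{Scan}(I,128L^2/\delta_r^2)$ and returns $(a_J,F(J))$ for a leaf $J$ with the largest report. If $I$ is a leaf, it returns $(a_I,0)$ without reading anything. Its score is never negative, since the leftmost report is $0$. Full is accurate, but it reads $L$ times more examples than we can afford on the whole tree.

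### 3.2 First Stage

The first stage of Search finds a score that only a small part of $I$ can beat.

Procedure $\mathrm{Pilot}(I,r)$ runs $\mathrm{Scan}(I,w/\delta_r^2)$ down to depth $\min\{k,h(I)\}$. It *samples* each node $J$ at that depth independently with probability $L^{-2}$. It sets $(z_J,v_J)=\mathrm{Full}(J,r)$ if $J$ is sampled, and $(z_J,v_J)=(a_J,0)$ otherwise. Among the answers $(z_J,F(J)+v_J)$, it returns one with the largest score.

### 3.3 Second Stage

The second stage is a fast scan that looks for points beating the pilot's score. For a nonleaf node $I$, the whole algorithm is as follows.

```
Search(I, r)
  (z_0, p) := Pilot(I, r)
  start the main scan, Scan(I, 256 · 2^r · L / δ_r²), with reports F
  for each successor J of I, from left to right, do Visit(J)
  return an answer of largest score among (z_0, p) and the
      pairs (z_J, F(J) + v_J) for the confirmed successors J of I

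Visit(J)                      (r, p, F belong to the enclosing Search)
  if J is a leaf then flag J
  else
      p_J := score of Pilot(J, r)
      if F(J) + p_J > p + 5δ_r then               (J is "restarted")
          u_J := score of Search(J, r + 1)
          flag J if F(J) + u_J > p + 9δ_r
      else
          for each successor J' of J, from left to right, do Visit(J')
          flag J if some successor of J was confirmed
  if J is flagged then
      (z_J, v_J) := Full(J, r)
      confirm J if F(J) + v_J > p + 9δ_r
```

The main scan advances along with the visits and does not descend below a restarted node.

## 4 Goodness of Algorithm Search

Section 4.1 treats the subroutines. Section 4.2 shows that Search finds a nearly optimal point, and Section 4.3 bounds the resources it uses. Throughout, the call that receives an example is chosen before the example is seen. Hence the guarantee for a call holds conditionally on everything that preceded the call.

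### 4.1 Guarantees about Scanning and the First Stage

In a scan of $I$, call $J$ *dominated* if $V(J)<f(a_P)$ for some ancestor $P\subseteq I$ of $J$. A node containing a best leaf of $I$ is never dominated. Call the report for $J$ *$\gamma$-correct* if either

- $|F(J)-(f(a_J)-f(a_I))|\le\gamma$, or
- $F(J)=-\infty$ and $J$ is dominated.

**Lemma 1** *Let $0<\gamma\le\delta$ and $d\ge1$. Fix a path of at most $d$ edges down from $I$. In $\mathrm{Scan}(I,n)$, all reports on this path are $\gamma$-correct with probability at least $1-3\exp(-n\gamma^2/(20d))$.*

*Proof:* By (1), $\Pr(\xi\ne0,\ Y\in Q)\le2|Q|-\Delta(Q)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbf E\,e^{\lambda(\hat\Delta(Q)-\Delta(Q))}\le\exp\left(\lambda^2\,\frac{2|Q|-\Delta(Q)}{n|Q|}\right)\quad\text{for }|\lambda|\le n|Q|.\tag{3}$$

The left siblings $Q_1,Q_2,\dots$ along the path are disjoint, so their estimates are independent. By (2), if $\Delta(Q_i)<-|Q_i|$, then every node inside the right sibling of $Q_i$ is dominated. Call $Q_i$ *heavy* if $\Delta(Q_i)<-3|Q_i|$.

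Consider the siblings before the first heavy one, or all of them if none is heavy. For each, the right side of (3) is at most $e^{5\lambda^2/n}$. Apply Doob's maximal inequality with $\lambda=\pm n\gamma/(10d)$. Except with probability $2\exp(-n\gamma^2/(20d))$, all partial sums of the errors $\hat\Delta(Q_i)-\Delta(Q_i)$ are at most $\gamma$ in absolute value. Each single error is then at most $2\gamma\le|Q_i|$, so $\hat\Delta(Q_i)<-2|Q_i|$ implies $\Delta(Q_i)<-|Q_i|$. The reports on this part of the path are therefore $\gamma$-correct.

Now let $Q$ be the first heavy sibling, with $\Delta(Q)=-x|Q|$ and $x>3$. Taking $\lambda=n|Q|/10$ in (3) gives

$$\Pr\big(\hat\Delta(Q)\ge-2|Q|\big)\le\exp\left(-n|Q|^2\Big(\frac{x-2}{10}-\frac{x+2}{100}\Big)\right)\le e^{-n\gamma^2/20}.$$

Outside this event all remaining reports are $-\infty$, and their nodes are dominated. □

If $h(I)>k$, then $I$ has $L^5$ descendants at depth $k$. Let $T(I)$ be the union of the $L^3$ of them with the largest values, breaking ties in a fixed way. If $h(I)\le k$, let $T(I)$ be empty. In both cases $|T(I)|\le L^{-2}|I|$, and each successor of $I$ is either contained in $T(I)$ or disjoint from it.

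**Lemma 2** *With probability at least $1-2^{-L}$, the answer $(z,v)$ of $\mathrm{Full}(I,r)$ satisfies*

$$V(I)-\delta_r\le f(a_I)+v\le f(z)+\delta_r.\tag{4}$$

*With probability at least $1-L^{-3}$, the answer $(z,v)$ of $\mathrm{Pilot}(I,r)$ satisfies*

$$f(a_I)+v\le f(z)+2\delta_r,\tag{5}$$

$$V(J)\le f(a_I)+v+2\delta_r\quad\text{for all nodes }J\subseteq I\setminus T(I).\tag{6}$$

We say that a call *succeeds* when its inequalities hold.

*Proof:* In Full, all reports are $\delta_r$-correct except with probability $3\cdot2^Le^{-6.4L}\le2^{-L}$. A best leaf is not dominated, so (4) follows.

In Pilot, suppose that all reports are $\delta_r$-correct, all calls to Full succeed, and some node $J_0\subseteq T(I)$ is sampled if $T(I)$ is nonempty. This fails with probability at most

$$3L^5e^{-w/(20k)}+L^52^{-L}+e^{-L}\le L^{-3}.$$

Inequality (5) follows by adding the errors of the report and of Full.

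Let $J_1$ maximize $f(a_{J_1})$ among the nodes at depth $\min\{k,h(I)\}$. The left endpoint of any shallower node is also a left endpoint at this depth. Hence $J_1$ is not dominated, and

$$f(a_I)+v\ge f(a_{J_1})-\delta_r.$$

If $h(I)\le k$, this proves (6). Otherwise every $J$ in (6) has $V(J)\le V(J_0)$. If $J_0$ is dominated, then $V(J_0)<f(a_{J_1})$, and (6) follows again. If not, its report is finite, and (4) gives $f(a_I)+v\ge V(J_0)-2\delta_r$. □

### 4.2 Accuracy of Algorithm Search

We need two facts about the main scan. First, by Lemma 1, the reports on a fixed path from $I$ to a leaf are $\delta_r$-correct except with probability

$$3\exp(-12.8\cdot2^r)\le2^{-r}/32.\tag{7}$$

Second, call a node $G$ *calm* if every $J$ at most $2w$ levels below it satisfies

$$F(J)\le F(G)+f(a_J)-f(a_G)+\delta_r.$$

The examples owned by $G$ form a scan of $G$, whose reports $F_G$ satisfy $F(J)=F(G)+F_G(J)$. By Lemma 1 and a union bound over at most $4^w$ paths,

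$$\Pr(G\text{ is not calm})\le3\cdot4^we^{-6.4w}\le L^{-4}.\tag{8}$$

**Lemma 3** *Let $(z,v)$ be the answer of $\mathrm{Search}(I,r)$.*

*(a) With probability at least $1-2L^{-3}$, we have $f(a_I)+v\le f(z)+2\delta_r$.*

*(b) With probability at least $1-2^{-r}/16-h(I)L2^{-L}$, we have $f(a_I)+v\ge V(I)-20\delta_r$.*

*Proof:* The inequality in (a) holds if the first stage succeeds, $I$ is calm, and the calls to Full on successors of $I$ succeed. These events fail with total probability at most $L^{-3}+L^{-4}+2^{w-L}\le2L^{-3}$.

We prove (b) by induction on $h(I)$, for all $r$ at once. Fix the path to a best leaf. At most one node on it is restarted by this call. Assume that the main reports on the path are $\delta_r$-correct, that the calls to Full on its flagged nodes succeed, and that the recursive call on it, if any, satisfies (b). By (7) and induction, this fails with probability at most

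$$2^{-r}/32+L2^{-L}+\big(2^{-r-1}/16+(h(I)-1)L2^{-L}\big),$$

which is the stated bound.

Put $V^*=V(I)-f(a_I)$. Since $v\ge p$, we may assume that $V^*>p+20\delta_r$. No node on the path is dominated, so its reports are finite. The last visited node $J$ on the path is either a leaf or restarted. A leaf is always flagged, and a restarted $J$ is flagged because

$$F(J)+u_J\ge V^*-\delta_r-20\delta_{r+1}>p+9\delta_r.$$

Every flagged node $J$ on the path has $F(J)+v_J\ge V^*-2\delta_r$ and is therefore confirmed. Confirmation thus passes up the path to a successor of $I$, and $v\ge V^*-2\delta_r$. □

### 4.3 Examples, Space, and Computation Time of Algorithm Search

The next lemma saves the factor $L$ over Full.

**Lemma 4** *There is an absolute constant $A$ such that $\mathrm{Search}(I,r)$ reads at most $A\,8^rL|I|/\delta^2$ examples in expectation.*

*Proof:* The successors of $I$, their successors, and so on form at most $w$ *generations*, each of which partitions $I$. The main scan reads $256\cdot8^rL|I|/\delta^2$ examples. A pilot on $J$ reads at most $(w+128)|J|/\delta_r^2$ examples in expectation, so the pilots of this call read $O(L|I|/\delta_r^2)$ in all. It remains to bound the costs of flagged and restarted nodes.

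*Flagged nodes.* Flagged leaves cost nothing. Let $G$ be $I$ or a member of a generation, and let $J$ be a nonleaf successor of $G$ disjoint from $T(G)$. Put $p_I=p$. If $J$ is visited, then $F(G)+p_G\le p+5\delta_r$.

Suppose that $G$ is calm and that the following calls, if made, behave as stated:

- the pilot on $G$ succeeds;
- the calls to Full on flagged successors of $J$ succeed;
- the recursive call on $J$ satisfies Lemma 3(a).

This fails with probability at most $L^{-4}+L^{-3}+2^{w-L}+2L^{-3}\le4L^{-3}$. The quantities that can cause $J$ to be flagged are $F(J)+u_J$ and the sums $F(J')+v_{J'}$ for successors $J'$ of $J$. Under our assumptions, each is at most

$$F(G)+V(J)-f(a_G)+2\delta_r\ \le\ F(G)+p_G+4\delta_r\ \le\ p+9\delta_r,$$

where the first inequality is (6). So $J$ is not flagged.

The flagged nonleaf nodes of one generation therefore have expected total length at most $(L^{-2}+4L^{-3})|I|$. Running Full on them takes $O(|I|/\delta_r^2)$ examples per generation in expectation.

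*Restarted nodes.* Fix a leaf outside $T(I)$. Suppose that the first stage and the other pilots on the path to this leaf succeed, and that the main reports on the path are $\delta_r$-correct. This fails with probability at most $2L^{-2}+1/32$. Every visited nonleaf node $J$ on the path is disjoint from $T(I)$. By (5) for $J$ and (6) for $I$,

$$F(J)+p_J\le V(J)-f(a_I)+3\delta_r\le p+5\delta_r.$$

So the leaf lies in no restarted node. The nodes restarted by this call are disjoint, and hence their expected total length is at most $(3L^{-2}+1/32)|I|\le|I|/16$.

By induction on the height, the recursive calls read at most

$$A\,8^{r+1}L\frac{|I|}{16\delta^2}=\frac A2\,8^rL\frac{|I|}{\delta^2}$$

examples in expectation. All other contributions total $O(8^rL|I|/\delta^2)$, so the induction closes for a large enough $A$. □

**Lemma 5** *On any sequence of examples, $\mathrm{Search}(I,0)$ uses $O(L)$ words of $O(L)$ bits. It reads examples in runs whose lengths are multiples of $1/\delta$. It takes $O(1)$ time per example and $O(L)$ time before, between, and after runs. An example with $Y\notin I$ has no effect except to advance the current run.*

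*Proof:* A scan stores the path from its root to its current node, with a report and an integer counter for each node. An example adds $\xi$ to the counter of the deepest node on this path that contains $Y$, if there is one. That node is determined by the most significant bit in which $Y$ differs from the current left endpoint. This bit can be found in $O(1)$ word operations [FrW].

When the scan leaves a node $Q$, it adds the counter of $Q$ to that of its parent. By induction, the counter of $Q$ equals $n|Q|\hat\Delta(Q)$ at that moment. If $Q$ is a left child, this gives the report for its sibling.

The paths stored by nested main scans overlap only at their endpoints. Besides these scans, at most one Pilot and one Full are active. Each procedure keeps only its best answer so far, or a bit saying whether a successor was confirmed. The total is $O(L)$ words. Since $r\le L$, all stored numbers are dyadic rationals of $O(L)$ bits.

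A run consists of the $n|J|$ examples of a node $J$ below which a scan does not descend. Between runs we pop and push $O(L)$ stack entries. □

## 5 Getting Algorithms $R$ and $R_\alpha$ from Algorithm Search

Fix a power of two $\epsilon\le1/2$, a power of four $L\ge\max\{L_0,\log(2/\epsilon)\}$, and a power of two $m$ with $1\le m\le L$. We first run $m$ searches at once, then apply the result to rent-to-buy, and finally let $\epsilon$ decrease.

### 5.1 Algorithm Maximize

**Lemma 6** *Let $\rho\in[\epsilon,1]$ be a power of two, and suppose that $Y\in[0,\rho)$. There is an algorithm Maximize that always reads $O(L\rho/(m\epsilon^2))$ examples, uses $O(mL)$ words, and takes $O(1)$ time per example plus $O(L^2\rho/\epsilon)$ further steps. It returns a multiple $z\in[0,\rho)$ of $\epsilon$. If (1) holds and $\Pr(\xi\ne0)\le2\rho$, then*

$$\mathbf E\Big[\sup_{[0,\rho]}f-f(z)\Big]\le32\epsilon.$$

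*Proof:* We keep an *incumbent* point, initially $0$, and run one phase for each $\delta=\rho/2,\rho/4,\dots,\epsilon/2$.

A phase splits $[0,\rho)$ into $\min\{m,\rho/(2\delta)\}$ equal parts and obtains one candidate from each. If the parts are leaves, the candidates are their left endpoints. Otherwise we run $\mathrm{Search}(I,0)$ on all $m$ parts $I$ simultaneously, on the same examples, and stop after $\lceil16AL\rho/(m\delta^2)\rceil$ examples. An unfinished search returns its left endpoint.

Consider a part containing a best leaf. By (2), its value is at least $\sup f-2\delta$. By Lemmas 3 and 4 and Markov's inequality, its candidate is within $24\delta$ of $\sup f$ except with probability

$$1/16+2L^{-3}+1/16+L^22^{-L}\le1/4.$$

The phase then reads $n=2\rho/\delta^2$ fresh examples. It evaluates the empirical version $\hat f$ of $f$ at the candidates and the incumbent, and makes the best of these points the new incumbent. Let $\sigma_i$ be independent random signs. By symmetrization, followed by Doob's $L^2$ inequality with the examples sorted by $Y_i$,

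$$\mathbf E\sup_z|\hat f(z)-f(z)|\le\frac2n\mathbf E\sup_z\Big|\sum_i\sigma_i\xi_i\mathbf 1(Y_i<z)\Big|\le\frac4n\mathbf E\sqrt{\sum_i\xi_i^2}\le4\delta.$$

Let $g_\delta$ be the expected shortfall of the incumbent after the phase. The searches are independent of the old incumbent, so

$$g_\delta\le g_{2\delta}/4+24\delta+8\delta.$$

The initial shortfall is at most $\rho$ by (2). Induction gives $g_\delta\le64\delta$, as required.

For the time bound, we hand each example only to the search whose part contains $Y$. By Lemma 5, the searches need other attention only after each batch of $1/\delta$ examples, and this takes $O(mL)$ steps. The total is $O(L^2\rho/\delta)$ further steps per phase. To evaluate $\hat f$, we keep a counter for each part, a counter for the portion of each part to the left of its candidate, and a counter for the incumbent. An example changes at most three of them. Summing the geometric series over the phases gives the stated bounds. □

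### 5.2 Algorithm Learn

Put $\rho_i=2^{-\lfloor i/2\rfloor}$. The next lemma takes the place of a bound on the support: up to any good cutoff, the tail of $D$ must decay geometrically.

**Lemma 7** *For every cutoff $b$ and integer $0\le i\le b$, we have $S(i)\le\rho_i+\mathrm{gap}(b)$.*

*Proof:* If $u+2\le b$, then $\mathrm{gap}(b)\ge C(b)-C(u)\ge2S(u+2)-S(u)$. Induction from $S(0)\le1$ proves the claim for even $i$. Monotonicity of $S$ gives it for odd $i$. □

**Lemma 8** *There is an algorithm Learn that runs for $O(L/(m\epsilon^2)+L^2/\epsilon)$ rounds, using $O(mL)$ words and $O(1)$ worst-case time per round. For every $D$, it returns a cutoff $b$ with $\mathbf E\,\mathrm{gap}(b)=O(\epsilon)$.*

*Proof:* We round each resource use time up to a multiple of $\epsilon$, and our output will be such a multiple. At these cutoffs the rounding raises $C$ by between $0$ and $\epsilon$. Rounding an arbitrary cutoff up raises $C$ by at most $\epsilon$. So we lose at most $2\epsilon$ by working with the rounded distribution, which we do from now on.

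*Examples for a block.* Let $H=2\log(1/\epsilon)$. For an integer $0\le i<H$, we turn a resource use time $X$ into an example for *block* $i$ by tossing a fair coin.

- On heads, draw $U$ uniformly from $(i,i+1]$, and set $Y=\rho_i(i+1-U)$ and $\xi=\mathbf 1(X>U)$.
- On tails, set $Y=\rho_i(i+1-X)$ and $\xi=-1$ if $X\in(i,i+1]$. Otherwise set $Y=\xi=0$.

It suffices to draw the length-$\epsilon$ cell that contains $U$, and values of $X$ above $H$ need not be distinguished. The function $f$ for block $i$ is

$$f_i(z)=\tfrac12\big(C(i+1)-C(i+1-z/\rho_i)\big),\qquad0\le z\le\rho_i.$$

Also $\Pr(\xi\ne0)\le S(i)$ and $\Pr(\xi=1,\ Y\in I)\le S(i)|I|/(2\rho_i)$. Thus the hypotheses of Lemma 6 hold whenever $S(i)\le2\rho_i$.

Learn runs Maximize on each block in turn, with $\rho=\rho_i$. This gives a point $z_i$ and a candidate cutoff $\beta_i=i+1-z_i/\rho_i$.

*One candidate is good.* Choose $b^\circ$ with $\mathrm{gap}(b^\circ)\le\epsilon$, and let $b^*=\min\{b^\circ,H\}$. If $b^\circ>H$, then Lemma 7 gives $C(H)\le C(b^\circ)+S(H)\le C(b^\circ)+2\epsilon$. So $\mathrm{gap}(b^*)\le3\epsilon$ in either case.

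Choose an integer $0\le i^*<H$ with $b^*\in[i^*,i^*+1]$. Lemma 7 applied to $b^\circ$ gives $S(i^*)\le\rho_{i^*}+\epsilon\le2\rho_{i^*}$. By Lemma 6, $g^*=\mathrm{gap}(\beta_{i^*})$ satisfies $\mathbf Eg^*\le67\epsilon$.

*Choosing among the candidates.* We have

$$C(\beta_i)-C(0)=\sum_{j\le i}2f_j(\rho_j)-2f_i(z_i).\tag{9}$$

For each $j<H$, Learn estimates $2f_j(\rho_j)$ and $2f_j(z_j)$ from $n_j=2^{-\lfloor j/4\rfloor}/\epsilon^2$ fresh examples. It returns the candidate with the smallest estimate of (9).

The two absolute errors for block $j$ sum to $Z_j\sqrt{S(j)/n_j}$, where $Z_j\ge0$ and $\mathbf EZ_j^2\le16$. By Lemma 7, the error in (9) is at most $\Gamma_1+\Gamma_2\sqrt{\mathrm{gap}(\beta_i)}$ for all $i$ simultaneously, where

$$\Gamma_1=\sum_{j<H}Z_j\sqrt{\rho_j/n_j},\qquad\Gamma_2=\sum_{j<H}Z_j/\sqrt{n_j}.$$

Summing geometric series gives $\mathbf E\Gamma_1=O(\epsilon)$ and, by Minkowski's inequality, $\mathbf E\Gamma_2^2=O(\epsilon^{3/2})$. The gap $g$ of the returned cutoff satisfies

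$$g\le g^*+2\Gamma_1+\Gamma_2(\sqrt g+\sqrt{g^*})\le g^*+2\Gamma_1+\tfrac12(g+g^*)+\Gamma_2^2.$$

Hence $g\le3g^*+4\Gamma_1+2\Gamma_2^2$, and $\mathbf Eg=O(\epsilon)$.

*Resources.* Each example takes one round. Each further computation step is given a round of its own, whose resource use time is ignored. The bounds follow from Lemma 6, since $\sum_i\rho_i\le4$, $\sum_jn_j=O(\epsilon^{-2})$, and $H=O(L)$. □

### 5.3 Algorithms $R$ and $R_\alpha$

*Proof of Theorems 1 and 2:* Algorithm $R_\alpha$ works in epochs $j=1,2,\dots$. In epoch $j$ it runs Learn with $\epsilon=2^{-j}$, with the least admissible $L$, and with $m=2^{\lfloor(\alpha-2)\log L\rfloor}$. Meanwhile it outputs the cutoff found in the previous epoch. In the first epoch it outputs $0$, whose gap is at most $1$.

Since $L=\Theta(j)$, Lemma 8 lets us pad epoch $j$ to a predetermined length $\Theta(4^jj^{3-\alpha})$. A round $t$ in epoch $j+1$ then has $t=\Theta(4^jj^{3-\alpha})$, so $j=\Theta(\log t)$. The excess cost in that round is

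$$O(2^{-j})=O\Big(\sqrt{\log^{3-\alpha}t/t}\Big).$$

The space is $O(mL)$ words of $O(L)$ bits, which is $O(\log^\alpha t)$ bits. Taking $R=R_3$ gives Theorem 1. □

## 6 Lower Bounds on Convergence and Space

We prove the two terms of Theorem 3 separately. We write $\mathrm{KL}$ for relative entropy in nats, and we use Pinsker's inequality, which bounds total variation distance by $\sqrt{\mathrm{KL}/2}$.

### 6.1 The Convergence Rate

This part is the standard two-point argument. Let $\gamma=1/(8\sqrt t)$. Under $D_\pm$, let $X=1/2$ with probability $1/2\pm\gamma$, and let $X=3$ otherwise. Under $D_+$, every cutoff below $1/2$ has gap at least $\gamma$. Under $D_-$, every other cutoff does.

The relative entropy between the two laws of $t$ draws is at most $18\gamma^2t$, so their total variation distance is at most $3/8$. Any algorithm therefore has excess cost at least $\gamma/4$ in round $t+1$ under one of the two distributions.

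### 6.2 Hiding a Good Cutoff

Under the exponential distribution with mean $1$, all cutoffs have the same cost. We perturb a truncated version of it at many scales around a hidden point. Put

$$d=\lfloor(\log t)/80\rfloor,\qquad N=4^d\le t^{1/40},\qquad\lambda=\sqrt{\frac{\log t}{10^5\,st}}.$$

Consider the intervals $I=[i4^{-j},(i+1)4^{-j})\subseteq[0,1)$ with $0\le j<d$. Let $\psi_I$ and $\phi_I$ vanish outside $I$. On the four quarters of $I$, let them equal $|I|^{-1/2}$ times $(1,1,-1,-1)$ and $(-1,1,1,-1)$, respectively. Each family is orthonormal in $L^2[0,1)$ and consists of functions of mean zero. The vectors $\Psi(u)=(\psi_I(u))_I$ and $\Phi(u)=(\phi_I(u))_I$ have squared Euclidean norm at most $N$.

For $\theta\in[0,1)$, put $g_\theta(u)=\langle\Phi(\theta),\Psi(u)\rangle$, so that $|g_\theta|\le N$. Under $P_\theta$, the variables $W_1,W_2,\dots$ are independent with density $1+\lambda g_\theta$ on $[0,1)$, which is positive for large $t$. Under $P$, they are independent and uniform. We write $\mathbf E_\theta$ for the average over a uniform $\theta$.

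**Lemma 9** *Let $M_0$ be fixed. For $1\le\tau\le t$, let $M_\tau$ be a function of $(\tau,M_{\tau-1},W_\tau)$ that takes at most $2^s$ values. If $t$ exceeds an absolute constant, then*

$$\mathbf E_\theta\,\mathrm{KL}\big(P(M_t\in\cdot)\,\|\,P_\theta(M_t\in\cdot)\big)\le1/32.$$

*Proof:* Expectations and information quantities involving the $W_i$ are taken under $P$. All $o(1)$ terms are uniform in $s\ge1$.

*Splitting time into segments.* Fix an integer $q\in[\frac1{10}\log t,\frac15\log t]$, let $\ell=2^q$, and fix a residue modulo $\ell$. The *segments* are the sets of rounds $(\tau-\ell,\tau]$, where $\tau\in[\ell,t]$ has that residue. Record, in order of time, the state at the end of each segment and the fewer than $2\ell$ variables $W_i$ outside the segments. This record determines $M_t$, so it suffices to bound its relative entropy. We do so by the chain rule.

For $x\ge1/2$ we have $-\ln x\le-(x-1)+(x-1)^2$. The variables outside the segments therefore contribute at most $2\ell\lambda^2N^2=o(1)$. The segment ending at $\tau$ contributes $\mathbf E[-\ln\Lambda]$, where

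$$\Lambda=\mathbf E\Big[\prod_{\tau-\ell<i\le\tau}(1+\lambda g_\theta(W_i))\ \Big|\ M_{\tau-\ell},M_\tau\Big].$$

Put $v_\tau=\mathbf E\big[\sum_{\tau-\ell<i\le\tau}\Psi(W_i)\mid M_{\tau-\ell},M_\tau\big]$. Since $\ell\lambda N=o(1)$, we have $\Lambda\ge1/2$ and

$$|\Lambda-1-\lambda\langle\Phi(\theta),v_\tau\rangle|\le(\ell\lambda N)^2.$$

Since $\mathbf E\Lambda=1$ and the $\phi_I$ are orthonormal,

$$\mathbf E_\theta\mathbf E[-\ln\Lambda]\le\mathbf E_\theta\mathbf E(\Lambda-1)^2\le2\lambda^2\,\mathbf E\|v_\tau\|^2+2(\ell\lambda N)^4.$$

The last term sums over the segments to at most $2t\ell^3\lambda^4N^4=o(1)$. Averaging over the residue, the quantity in the lemma is at most

$$o(1)+\frac{2\lambda^2}{\ell}\sum_{\tau=\ell}^t\mathbf E\|v_\tau\|^2.\tag{10}$$

*Splitting a segment by age.* For $j\ge0$ with $2^{j+1}\le\tau$, let $B_j=(\tau-2^{j+1},\tau-2^j]$. Define the conditional mutual information

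$$K_j(\tau)=\mathrm I\big(M_\tau;\,(W_i)_{i\in B_j}\ \big|\ W_1,\dots,W_{\tau-2^{j+1}}\big).$$

These numbers do not depend on $q$, and the chain rule gives $\sum_jK_j(\tau)\le s$.

Let $Z_j=\sum_{i\in B_j}\Psi(W_i)$ and $y_j=\mathbf E[Z_j\mid M_\tau,W_1,\dots,W_{\tau-2^{j+1}}]$. Under the same conditioning, let $\eta_j$ be the relative entropy of the law of $(W_i)_{i\in B_j}$ with respect to the uniform law. Then $\mathbf E\eta_j=K_j(\tau)$.

For any vector $x$ with $\|x\|\le N^{-1/2}$, orthonormality gives $\mathbf Ee^{\langle x,\Psi(W_i)\rangle}\le1+\|x\|^2$. The variational inequality $\mathbf E_Qh\le\mathrm{KL}(Q\|P)+\ln\mathbf E_Pe^h$ then yields

$$\langle x,y_j\rangle\le\eta_j+2^j\|x\|^2.$$

If $\|y_j\|\le2^{j+1}/\sqrt N$, we take $x=y_j/2^{j+1}$ and obtain $\|y_j\|^2\le2^{j+2}\eta_j$. Otherwise $\|y_j\|^2\le N\|y_j\|^4/4^{j+1}$. Moreover,

$$\mathbf E\|y_j\|^4\le\mathbf E\|Z_j\|^4\le3\cdot4^jN^2,$$

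because only terms whose indices pair up contribute to the fourth moment of $Z_j$. Combining the two cases,

$$\mathbf E\|y_j\|^2\le2^{j+2}K_j(\tau)+N^3.$$

The segment ending at $\tau$ consists of round $\tau$ and the sets $B_0,\dots,B_{q-1}$. For $j<q$, the state $M_{\tau-\ell}$ is a function of $W_1,\dots,W_{\tau-2^{j+1}}$. By the inequalities of Jensen and Minkowski,

$$\sqrt{\mathbf E\|v_\tau\|^2}\le(q+1)N^{3/2}+2\sum_{j<q}2^{j/2}\sqrt{K_j(\tau)}.$$

Squaring, and using Cauchy–Schwarz with $\sum_{i\ge1}2^{-i/2}<5/2$, we get

$$\mathbf E\|v_\tau\|^2\le2(q+1)^2N^3+20\ell\sum_{j<q}2^{(j-q)/2}K_j(\tau).$$

Since $N^3/\ell\le t^{-1/40}$, the bound (10) is at most

$$o(1)+40\lambda^2\sum_{\tau=2^q}^t\ \sum_{j<q}2^{(j-q)/2}K_j(\tau).$$

*Averaging over the segment length.* There are at least $(\log t)/11$ choices of $q$. Summed over these choices, the coefficient $2^{(j-q)/2}$ of any $K_j(\tau)$ is at most $5/2$. The average of the last bound is therefore at most

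$$o(1)+1100\,\lambda^2ts/\log t=o(1)+0.011\le1/32.\qquad\square$$

*Proof of Theorem 3:* By Section 6.1, only the term involving $s$ remains. Let the $i$th resource use time be $-\ln(1-W_i/2)$ or $3$, according to an independent fair coin. Put $G_\theta(u)=\int_0^ug_\theta$. For the cutoff $b=-\ln(1-u/2)$ with $u\in[0,1]$, under $P_\theta$ we have $S(b)=e^{-b}-\lambda G_\theta(u)/2$. Hence

$$C(b)=1-\frac\lambda2G_\theta(u)-\frac\lambda2\int_0^u\frac{G_\theta(y)}{2-y}\,dy.\tag{11}$$

No cutoff above $\ln2$ is better than $\ln2$. So we may assume that the algorithm's cutoff in round $t+1$ has this form, with parameter $\hat u\in[0,1]$.

The function $G_\theta$ is a sum of $d$ signed tents of height $1/2$, one on each interval $I$ containing $\theta$. A tent is positive exactly when $\theta$ lies in the middle half of its interval. Its average height is $3/8$ on that half and $1/8$ on the rest. Consequently, for every fixed $u$,

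$$\mathbf E_\theta G_\theta(\theta)=\frac d8,\qquad|G_\theta(u)|\le\frac d2,\qquad\mathbf E_\theta|G_\theta(u)|\le1,\qquad\int_0^1|G_\theta|\le1.$$

The last two bounds follow from $\sum_j4^{-j}/2\le1$. By (11), the gap of the algorithm's cutoff is at least $\frac\lambda2\big(G_\theta(\theta)-G_\theta(\hat u)-1\big)$.

Once we fix the algorithm's random string and the fair coins, Lemma 9 applies to its states. By Pinsker's and Jensen's inequalities, the laws of $\hat u$ under $P$ and $P_\theta$ have total variation distance at most $1/8$ on average over $\theta$. This remains true after averaging over the random string and the coins.

Under $P$, the law of $\hat u$ does not depend on $\theta$. So the expectation of $|G_\theta(\hat u)|$, averaged over $\theta$, is at most $1$ under $P$ and at most $1+d/16$ under $P_\theta$. For some $\theta$, the excess cost is therefore at least

$$\frac\lambda2\Big(\frac d{16}-2\Big)=\Omega\left(\sqrt{\frac{\log^3t}{st}}\right).\qquad\square$$

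## 7 Conclusions

For resource use times drawn independently from an arbitrary fixed distribution, the optimal worst-case excess cost is $\Theta(c/\sqrt t)$. Attaining it takes $\Theta(\log^3t)$ bits, and constant time per round suffices. Our upper and lower bounds continue to match for the space budgets of Theorem 2, down to order $\log^2t$ bits.

Theorem 3 also applies below $\log^2t$ bits, but we have no matching algorithm there. We do not know whether a deterministic algorithm can meet the bounds of Theorem 1. Finally, our constants are large and we have run no experiments, so the practical value of the method for disk spindown remains to be tested.

## References

[ACT] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under Information Constraints I: Lower Bounds from Chi-Square Contraction," *IEEE Transactions on Information Theory* 66 (2020).

[BGW] M. Braverman, S. Garg, and D. P. Woodruff, "The Coin Problem with Applications to Data Streams," *Proceedings of FOCS* (2020).

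[BMM] O. Besbes, W. Ma, and O. Mouchtaki, "Beyond IID: Data-Driven Decision-Making in Heterogeneous Environments," arXiv:2206.09642.

[CSS] T.-H. H. Chan, E. Shi, and D. Song, "Private and Continual Release of Statistics," *ACM Transactions on Information and System Security* 14 (2011).

[CuD] Q. Cui and M. Dinitz, "Ski Rental with Distributional Predictions of Unknown Quality," arXiv:2602.21104.

[DKT] I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian, and N. Zarifis, "Learning Online Algorithms with Distributional Advice," *Proceedings of ICML* (2021), 2687–2696.

[DNP] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential Privacy under Continual Observation," *Proceedings of STOC* (2010).

[FlR] R. W. Floyd and R. L. Rivest, "Expected Time Bounds for Selection," *Communications of the ACM* 18 (1975).

[FrW] M. L. Fredman and D. E. Willard, "Surpassing the Information Theoretic Bound with Fusion Trees," *Journal of Computer and System Sciences* 47 (1993).

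[HKS] T. Harada, Y. Kawase, and H. Sumita, "Online Algorithms for Repeated Optimal Stopping: Balancing Baseline Guarantees and Regret," arXiv:2511.04484.

[KLV] P. Krishnan, P. M. Long, and J. S. Vitter, "Adaptive Disk Spindown via Optimal Rent-to-Buy in Probabilistic Environments," Duke University Technical Report CS–1995–08 (1995).

[KMM] A. R. Karlin, M. S. Manasse, L. A. McGeoch, and S. Owicki, "Competitive Randomized Algorithms for Non-Uniform Problems," *Proceedings of SODA* (1990), 301–309.

[LeT] C. J. Lebeda and J. Tětek, "Testing Identity of Distributions under Kolmogorov Distance in Polylogarithmic Space," arXiv:2410.22123.

[Pet] S. Petermichl, "Dyadic Shifts and a Logarithmic Estimate for Hankel Operators with Matrix Symbol," *Comptes Rendus de l'Académie des Sciences, Série I* 330 (2000).

[Sha] O. Shamir, "Fundamental Limits of Online and Distributed Algorithms for Statistical Learning and Estimation," *Advances in Neural Information Processing Systems* (2014).

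[TaV] H. Ta and H. T. Vu, "Nearly Optimal Bounds for Computing Decision Tree Splits in Data Streams," arXiv:2604.20394.
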